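# The Price of Asynchrony in PopSGD: Lower Bounds for Learning-Rate Schedules in the Population Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In PopSGD, $n$ agents meet in random pairs, take a stochastic gradient step, and average their models. Its known guarantees give linear speedup after about $n^2$ interactions for strongly convex and Polyak-Łojasiewicz (PL) objectives, and after about $n^4$ interactions for non-convex ones.

We show that these thresholds cannot be improved by choosing a better learning-rate schedule, even if the agents know the exact global time. We prove lower bounds on the expected error that match the second-order terms of the known guarantees, including the dependence on the condition number. They hold past a nearly linear number of interactions, for every schedule below an explicit cap, monotone or not.

This obstruction is caused by asynchrony. On one fixed two-dimensional convex problem, every such schedule needs parallel time $\Omega(\sqrt n)$ to reach error $1/n$. With synchronous random matchings, a simple schedule needs $O(\log^2 n)$. Finally, we show that anonymous agents with no global clock can match the synchronous bounds, by adding one integer tag to PopSGD's phase clock.

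## 1 Introduction

Decentralized training is attractive because nodes need not wait for one another. The paper *PopSGD: Decentralized Stochastic Gradient Descent in the Population Model*, cited below as [PopSGD], shows that SGD keeps its linear speedup even when the only communication consists of uncoordinated random meetings. The speedup, however, sets in late. Is the delay a weakness of the analysis, a poor choice of learning rates, or a real cost of giving up synchronous rounds?

To see what is at stake, fix the smoothness, curvature and noise parameters. After $T$ interactions, the analysis of [PopSGD] gives errors of order

$$\frac1T+\frac{n^2}{T^2}\quad\text{(strongly convex or PL)},\qquad \frac1{\sqrt T}+\Big(\frac nT\Big)^{2/3}\quad\text{(non-convex)},$$

apart from a term that decays with the initial error. The first terms are the rates of sequential SGD. The second terms depend only on the parallel time $T/n$, so adding agents does not reduce them. They arise because gradients are evaluated at models that still contain recent noise.

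With synchronous rounds, the learning rate alone can remove this effect. All nodes take a step in one round, and then use rate zero for logarithmically many rounds while their models mix. This simulates mini-batch SGD.

We show that no schedule below our caps does the same in the population model. A burst of gradient steps is now spread over many random meetings, and some agent in the burst steps again before its previous noise has been averaged out. Shortening the burst makes such collisions rarer. But it also requires larger steps, which make each collision more harmful, and the two effects cancel.

First, we prove that the $n^2/T^2$ term is necessary for strongly convex objectives (Theorem 4.1). Second, we show that PL objectives cost a further factor of the condition number, and that the non-convex term $(n/T)^{2/3}$ is necessary (Theorems 5.1 and 5.2). Third, we give a history-dependent learning-rate rule that avoids collisions. It attains the sequential rates, up to logarithmic factors, after $\widetilde O(n)$ interactions in the first two cases and $\widetilde O(n^2)$ in the third (Theorem 5.3).

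**Related Work.** The closest lower bounds are those of Woodworth et al. (2020) and Glasgow et al. (2022) for local SGD. We borrow their idea that noise biases SGD at a point where the curvature jumps. Their bounds concern convex objectives and a fixed step size. Both Glasgow et al. and Fradin et al. (2025) note the lack of a non-convex counterpart. Versini et al. (2026) describe the stationary bias of decentralized SGD. Drori and Shamir (2020) prove non-convex lower bounds for sequential SGD by sending noise into new coordinates, a device that we also use.

On the upper-bound side, Koloskova et al. (2020) and Takezawa et al. (2026) sharpen the analysis of synchronous decentralized SGD. Their non-convex bounds on sparse, well-connected graphs still require order $n^3$ rounds, or $n^4$ gradients, for linear speedup. Simulating mini-batches by repeated gossip is a known technique (e.g. Lu and De Sa, 2021), and we claim no novelty for our synchronous baseline.

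The phase clock is due to Alistarh et al. (2018). We analyze it with the potential of Peres et al. (2015) and the layered induction of Azar et al. (1999), a combination due to Talwar and Wieder (2014).

Relative to this work, our lower bounds cover arbitrary time-varying schedules below a cap, extend to PL and non-convex objectives, and separate asynchronous from synchronous execution of the same update. They cannot follow from oracle lower bounds, since the algorithm of Theorem 5.3 beats them.

## 2 Preliminaries

**The Population Protocol Model.** There are $n\ge32$ agents. At each step $t=0,\dots,T-1$, an ordered pair $(i_t,j_t)$ of distinct agents is drawn uniformly and independently. (We omit the rare self-interactions that [PopSGD] allows for symmetry.) Parallel time is $T/n$.

For comparison, in the *synchronous model* $n$ is even, and each round uses an independent uniform perfect matching. A round counts as $n/2$ interactions.

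**Stochastic Optimization.** The objective $f$ has an $L$-Lipschitz gradient and minimum value $f^*$. Each oracle call uses fresh randomness and returns $\widetilde g(z)$ with
$$\mathbb E\,\widetilde g(z)=\nabla f(z),\qquad \mathbb E\|\widetilde g(z)-\nabla f(z)\|^2\le\sigma^2.$$
We consider functions that are $\ell$-strongly convex, functions that are *$\ell$-PL*, meaning $\frac12\|\nabla f\|^2\ge\ell(f-f^*)$, and general smooth functions. We write $\kappa=L/\ell\ge1$, and $\Delta$ for the initial value of $f-f^*$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

Most bounds in [PopSGD] also use a second-moment bound $M^2$ on $\widetilde g$. For strongly convex functions this can hold only on a bounded region. When all rates are at most $1/L$, our instances satisfy it with $M=10\sigma$ at every point visited (Lemma C.2).

## 3 The Algorithm and Its Learning Rates

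**Algorithm Description.** All agents start from the same point. Let $X_t^i$ be the model of agent $i$ before step $t$, and let $\mu_t$ be the mean of the models.

```
upon the interaction of agents i and j at step t
    choose learning rates η_t^i, η_t^j ≥ 0
    X^i ← X^i − η_t^i g̃(X^i)
    X^j ← X^j − η_t^j g̃(X^j)
    replace both X^i and X^j by (X^i + X^j)/2
```
**Algorithm 1:** PopSGD with a general learning-rate rule.

Averaging $i$ and $j$ lowers the potential $\Gamma=\sum_i\|X^i-\mu\|^2$ by $\|X^i-X^j\|^2/2$. So a step with zero rates satisfies
$$\mathbb E[\Gamma_{t+1}\mid X_t]=\Big(1-\frac1{n-1}\Big)\Gamma_t.\tag{3.1}$$

**Schedules.** A *schedule* is any deterministic sequence $\eta_t\ge0$. The rates at step $t$ are chosen, possibly at random, before the gradients of that step are sampled.

- A rule *follows* the schedule if the conditional mean of each rate, given the history and the current pair, lies in $[\eta_t/2,\,2\eta_t]$.
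- It follows the schedule *exactly* if this mean equals $\eta_t$.
- It is *$\bar\eta$-bounded* if it follows some schedule, and all its rates and all the $\eta_t$ are at most $\bar\eta$.

These definitions allow warm-up, decay, restarts, bursts, and skipping steps by private coin flips. They also capture the only property of the phase clock used in [PopSGD], namely that local rates are within a factor of two of a global schedule.

**Outputs.** An *admissible output* is a convex combination $\hat z=\sum_{t\le T}w_tZ_t$, where $Z_t$ is either $\mu_t$ or the model of a uniformly random agent at time $t$. These choices and the weights may be random, but are independent of the execution. This includes the last iterate, weighted averages, and an iterate sampled at random.

## 4 The Lower Bound in the Convex Case

This section proves the following result.

**Theorem 4.1.** *Let $L\ge3\ell$ and $\sigma>0$. There is an $L$-smooth, $\ell$-strongly convex $f$ on $\mathbb R^2$, minimized at the origin, with additive noise of variance $\sigma^2$, for which the following holds. Let $T\ge\kappa n$, and start at any $(x_0,0)$ with $x_0\le-c_1\sqrt\kappa\,\sigma n/(\ell T)$, where $c_1$ is a small absolute constant. Suppose that the rule either is $1/(4\ell)$-bounded, or exactly follows a schedule with $\eta_t\le n/(128\ell)$. Then every admissible output satisfies*
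$$\mathbb E[f(\hat z)-f^*]\ \ge\ c\,\frac{L\sigma^2n^2}{\ell^2T^2}.$$

**Discussion.** The last term in Theorem 4.1 of [PopSGD] has order $LM^2n^2/(\ell^2T^2)$. Our bound has the same form, with $\sigma$ in place of $M$. In particular, the sequential rate $O(\sigma^2/(\ell T))$ requires $T=\Omega(\kappa n^2)$.

The rates of that theorem never exceed $2/(9\ell)$. Our first case therefore covers its rule, once the rates are clipped to the range $[\eta_t/2,2\eta_t]$ in which they lie with high probability. Our second case allows rates about $n$ times larger, up to the order at which one interaction moves the mean all the way to the optimum.

**Proof Overview.** Noise in a coordinate $y$ pushes a slow coordinate $x$ away from the optimum. To make progress in $x$, the schedule must spend a certain total learning rate. The first step of the proof shows that the push must be small while this happens. The second step cuts time into windows of about $n/4$ interactions, and shows that the push is large however the rate is distributed in a window. If the rate is spread out, there are collisions. If it is concentrated in one step, that step moves the mean itself.

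**Notation and Preliminaries.** We prove a statement general enough for Section 5. Write points as $z=(x,y)$ with $x\in\mathbb R$. Given $0<\lambda,\theta\le L$, set
$$r=c_0\,\frac{\theta\sigma n}{\lambda^2T},\tag{4.1}$$
where $c_0\le1$ is a small absolute constant. We consider instances with
$$\partial_xf=\lambda x+B(z),\qquad B\ge0,\qquad|\partial_{y_k}f|\le L|y_k|,\qquad\widetilde g(z)=\nabla f(z)+\sigma\xi e_{k(x)}.\tag{4.2}$$
Here $\xi$ is a uniform sign and $e_k$ is the unit vector along $y_k$. There are two kinds of instance.

- In a **plain** instance, $y$ has one coordinate and $B\ge\theta|y|$.
- In an **anchored** instance, each coordinate $y_k$, for $0\le k\le\lceil4L/\lambda\rceil$, has an *anchor* $a_k=-kh$, where $h=\lambda r/L$. The index $k(x)$ is that of an anchor nearest to $x$, and $B\ge\theta(|y_k|-10|x-a_k|)$ for every $k$.

Let $\bar x_t$ be the first coordinate of $\mu_t$, and let $m_t=-\mathbb E\,\bar x_t$.

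**Proposition 4.2.** *Start at $(x_0,0)$ with $x_0\le-r$. Then $m_t\ge r/2$ for all $t\le T$ in each of these cases:*

1. *The instance is plain, $T\ge Ln/\lambda$, and the rule either is $1/(2\lambda)$-bounded or exactly follows a schedule with $\eta_t\le n/(64\lambda)$.*
2. *The instance is anchored, $T\ge(L/\lambda)\,n\log n$, and the rule is $1/(2\lambda)$-bounded.*

Put $\alpha_t=\eta_t/n$. In every case $\alpha_t\le1/(64\lambda)$. Define
$$B_t=\frac1n\sum_i\mathbb E\,B(X_t^i),\qquad G_t=\frac1n\sum_i\mathbb E|x_t^i-\bar x_t|,\qquad J_t=\frac1n\,\mathbb E\!\!\sum_{i\in\{i_t,j_t\}}\!\!\eta_t^i\,|\partial_xf(X_t^i)|.$$
The quantities $h,G_t,J_t$ serve only to bound distances to anchors. **For plain instances we replace all three by zero.** For a set $W$ of steps, let
$$S_W=\sum_{t\in W}\alpha_t,\qquad P_W=\sum_{t\in W}\alpha_tB_t,\qquad J_W=\sum_{t\in W}J_t,\qquad G_W=\max_{t\in W}G_t.$$
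We call $S_W$ the *mass* of $W$. The four lemmas below are proved in Appendix B.

**Step 1: Progress Requires a Small Push.** Suppose for contradiction that $m_t<r/2$ for some $t\le T$.

**Lemma 4.3.** *There is an interval $I$ of steps, of mass $S$, such that*
$$m_t\le2r\ \text{ for all } t\in I,\qquad S\ge\frac1{16\lambda},\qquad P_I\le8\lambda rS.$$

Cut $I$ into consecutive *windows* of $\lfloor n/4\rfloor$ steps, the last possibly shorter. Their number $N$ is at most $6T/n$.

**Lemma 4.4.** *We have $J_I+\sum_WG_W\le C\lambda rS\log n$, where the sum is over all windows.*

**Step 2: Every Schedule Creates a Large Push.** Set $\beta=n/(384\lambda T)$. Then $N\beta\le S/4$ and $L\beta\le1$. In the anchored case we also have $\theta\beta\log n\le1$.

A window is *light* if $S_W<\beta$. Any other window is *spiky* if it contains a step $s$, its *spike*, with $\alpha_s>S_W/2$. The remaining windows are *spread*.

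**Lemma 4.5.** *Every spread window satisfies*
$$\sigma S_W\le C\Big(\frac{P_W}{\theta\beta}+h+G_W+J_W\Big).$$

**Lemma 4.6.** *Let $W$ have spike $s$, let $s'$ be the next spike, and let $K=\{s,\dots,s'\}$. Then*
$$\sigma S_W\le C\Big(\frac{P_K}{\theta\beta}+h+G_W+J_K\Big).$$

The light windows have total mass at most $S/4$. The last spiky window has mass at most $2/(64\lambda)\le S/2$. So the two lemmas cover mass at least $S/4$. Each step belongs to one window and to at most two of the intervals $K$. Summing gives
$$\frac{\sigma S}4\le C\Big(\frac{P_I}{\theta\beta}+Nh+\sum_WG_W+J_I\Big)\le C\,\frac{\lambda rS}{\theta\beta}.$$
The last inequality uses Lemma 4.3. In the anchored case it also uses $Nh\le\lambda rS/(4L\beta)$, Lemma 4.4, and $\log n\le1/(\theta\beta)$. But $\lambda r/(\theta\beta)=384c_0\sigma$, so we have a contradiction when $c_0$ is small enough. This proves Proposition 4.2.

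To obtain Theorem 4.1, write $u_+=\max(u,0)$ and take
$$f(x,y)=\frac\ell2(x^2+y^2)+\frac12\Big(\sqrt\ell\,x+\frac{\sqrt L}2y\Big)_+^2+\frac12\Big(\sqrt\ell\,x-\frac{\sqrt L}2y\Big)_+^2.\tag{4.3}$$
This function is continuously differentiable and piecewise quadratic. The Hessian of each piece lies between $\ell I$ and $\operatorname{diag}(3\ell,\ell+L/2)\preceq LI$. Since $f$ is even in $y$, we get $|\partial_yf|\le L|y|$. Moreover,
$$\partial_xf\ge\ell x+\sqrt\ell\Big(\sqrt\ell\,x+\frac{\sqrt L}2|y|\Big).$$
So this is a plain instance with $\lambda=2\ell$ and $\theta=\sqrt{\ell L}/2$, and we take $c_1=c_0/8$. By Proposition 4.2, the first coordinate of $\hat z$ has mean at most $-r/2$. As $f\ge\ell x^2/2$ and $f^*=0$, Jensen's inequality gives $\mathbb Ef(\hat z)\ge\ell r^2/8$, which is the claimed bound. $\square$

## 5 Extensions

**The Non-Convex Case.** In (4.3), the push has strength $\theta\approx\sqrt{\ell L}$. Without convexity we can make it $\theta\approx L$. Appendix C does this by placing a barrier at each anchor, whose height is determined by the noise generated near that anchor.

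**Theorem 5.1.** *Let $L\ge22\ell$, $\sigma>0$ and $T\ge\kappa n\log n$. There are an $L$-smooth, $\ell$-PL function in dimension $O(\kappa)$, an oracle of variance $\sigma^2$, and a starting point, such that every $1/(22\ell)$-bounded rule and every admissible output satisfy*
$$\mathbb E[f(\hat z)-f^*]\ \ge\ c\,\frac{L^2\sigma^2n^2}{\ell^3T^2}.$$

This is the middle term of Theorem 5.4 of [PopSGD], again with $\sigma$ in place of $M$. The extra factor $\kappa$ in that term is therefore necessary.

**Theorem 5.2.** *Let $L,\Delta,\sigma>0$, and suppose that*
$$\frac Tn\ge\max\Big\{\frac\sigma{\sqrt{L\Delta}},\ C\,\frac{L\Delta}{\sigma^2}\log^3n\Big\}.$$
*Put $\bar\eta=\big(\Delta T^2/(L^2\sigma^2n^2)\big)^{1/3}$, which is at least $1/L$. There are an $L$-smooth function, an oracle of variance $\sigma^2$, and a starting point with gap $\Delta$, such that every $\bar\eta$-bounded rule and every admissible output satisfy*
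$$\mathbb E\|\nabla f(\hat z)\|^2\ \ge\ c\,\Big(\frac{L\Delta\sigma n}T\Big)^{2/3}.$$

In particular, the bound holds for $\min_{t\le T}\mathbb E\|\nabla f(\mu_t)\|^2$. Optimizing the rate in inequality (E.18) of [PopSGD] gives the upper bound $O\big((L\Delta Mn/T)^{2/3}+M\sqrt{L\Delta/T}\big)$, so the second-order terms match. The sequential rate $O(\sigma\sqrt{L\Delta/T})$ requires $T=\Omega(n^4L\Delta/\sigma^2)$.

**Avoiding Collisions.** We now let the rates depend on the history in a way that no schedule describes. Each agent keeps the clock $V^i$ of [PopSGD] and one integer tag, both initially zero. The tag records the latest phase whose gradients have reached the agent's model. Let $D=8\lceil C_2\log T\rceil$, for a large absolute constant $C_2$.

```
upon the interaction of agents i and j
    for each a in {i, j}
        k ← floor(V^a / D + 1/2)
        if k > tag^a then η^a ← η, tag^a ← k      % agent a "fires"
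        else η^a ← 0
    perform the update of Algorithm 1 with rates η^i, η^j
    set both tags to max(tag^i, tag^j)
    increment the smaller of V^i, V^j (V^i in case of a tie)
```
**Algorithm 2:** Gated PopSGD.

**Theorem 5.3.** *Let $f$ be $L$-smooth, let the oracle have variance at most $\sigma^2$, and let $T\ge Cn\log T$. There is an event $\mathcal G$, determined by the sequence of pairs and of probability at least $1-T^{-3}$, with the following property. In each case below, Algorithm 2 with a suitable $\eta\le1/(4L)$ has an admissible output satisfying the stated bound.*

1. *For general $f$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\nabla f(\hat z)\|^2\big]\le C\Big(\frac{L\Delta n\log T}T+\sigma\sqrt{\frac{L\Delta\log T}T}\Big).$$
2. *If $f$ is $\ell$-PL and $T\ge C\kappa n\log^2T$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}(f(\hat z)-f^*)\big]\le C\Big(\frac\Delta{T^2}+\frac{L\sigma^2\log^2T}{\ell^2T}\Big).$$
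3. *If $f$ is $\ell$-strongly convex and $T\ge C\kappa n\log^2T$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}(f(\hat z)-f^*)\big]\le C\Big(\frac\Delta{T^2}+\frac{\sigma^2\log^2T}{\ell T}\Big).$$

*In the synchronous model, a deterministic schedule achieves the same bounds, with no exceptional event.*

The difficulty is that tags spread like an epidemic. The first agents to fire might silence almost everyone else, leaving a tiny batch. Appendix D shows that the front of the two-choice clock is steeper than the epidemic's growth, so that in expectation a constant fraction of the agents fire in each phase.

**Corollary 5.4.** *Take (4.3) with $\ell=\sigma=1$ and $L=3$, started at $(-1/2,0)$. To reach expected error $1/n$ with an admissible output, every rule covered by Theorem 4.1 needs parallel time $\Omega(\sqrt n)$. Algorithm 2 and the synchronous schedule need only $O(\log^2n)$.*

*Proof.* Theorem 4.1 gives error $\Omega(n^2/T^2)$ for $T\ge3n$, and shorter runs can be padded with zero rates. For the upper bound, apply Theorem 5.3 with $T=\lceil Cn\log^2n\rceil$. The models stay bounded by Lemma C.2, so the complement of $\mathcal G$ contributes $O(T^{-3})$. $\square$

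## 6 Discussion and Future Work

Knowing the exact time does not let a capped schedule improve the speedup thresholds of PopSGD. Knowing whether one's own model contains recent noise, together with an approximate clock, improves them polynomially.

Our results have several limits. The lower bounds concern expected error, and for rates far above $1/L$ the expectation may be driven by rare collisions. For rates at most $1/L$, they survive the removal of any event of probability $cn/T$ (Appendix C). In Theorems 5.1 and 5.2 the direction of the noise depends on the query point, and we do not know whether additive noise suffices. It also remains open whether the caps on the rates, or the logarithmic factors in Theorem 5.3, can be removed.

## A Summary and Comparison of Results

The table gives the number of interactions after which the sequential rate is reached, for fixed $L,\ell,\sigma,M,\Delta$. In the last column, that rate is reached up to logarithmic factors.

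| Objective | [PopSGD] | Every capped schedule | Gated, or synchronous |
|---|---|---|---|
| Strongly convex | $O(n^2)$ | $\Omega(n^2)$ | $\widetilde O(n)$ |
| PL | $O(n^2)$ | $\Omega(n^2)$ | $\widetilde O(n)$ |
| Non-convex | $O(n^4)$ | $\Omega(n^4)$ | $\widetilde O(n^2)$ |

## B Complete Lower Bound Argument

**Proof of Lemma 4.3.** A gradient step of rate $\eta$ maps $x$ to $(1-\eta\lambda)x-\eta B$. Hence a $1/(2\lambda)$-bounded rule keeps every $x_t^i\le0$.

Step $t$ changes $-\bar x_t$ by $\frac1n\sum_{i\in\{i_t,j_t\}}\eta_t^i(\lambda x_t^i+B(X_t^i))$, and each of the two agents is uniform. For a bounded rule this gives
$$m_{t+1}\ge(1-4\lambda\alpha_t)m_t+\alpha_tB_t.\tag{B.1}$$
For an exact rule, $m_{t+1}=(1-2\lambda\alpha_t)m_t+2\alpha_tB_t$. So $m_t\ge0$ by induction, and (B.1) holds again.

Let $v$ be the first time with $m_v<r/2$. Let $u<v$ be the last earlier time with $m_u\ge r$, and put $I=\{u,\dots,v-1\}$. Since $r>m_{u+1}\ge\frac{15}{16}m_u$, we have $m_t\le2r$ throughout $I$. Summing (B.1) over $I$ yields $P_I+r/2\le8\lambda rS$, which gives the other two claims. $\square$

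**Proof of Lemma 4.4.** Only the anchored case needs proof. There all $x_t^i\le0$, so $J_t\le4\alpha_t(\lambda m_t+B_t)$. Lemma 4.3 then gives $J_I\le40\lambda rS$.

Let $A_t$ be the averaging matrix of step $t$, and let $\Pi$ subtract the mean from a vector in $\mathbb R^n$. For any fixed vector $b$ and any product $A$ of $\tau$ successive averaging matrices,
$$\mathbb E\|\Pi Ab\|_1\le\varphi(\tau)\|b\|_1,\qquad\varphi(\tau)=\min\{2,\sqrt n\,e^{-\tau/(2n)}\}.$$
The bound $2$ holds because averaging does not increase the $\ell_1$ norm. The other follows from (3.1) and Cauchy–Schwarz.

The vector of first coordinates evolves as $\mathbf x_{s+1}=A_s\mathbf x_s+b_s$. Here $\mathbb E\|b_s\|_1\le nJ_s$, and $b_s$ is independent of all later matrices. Unrolling from time $u$ gives
$$G_t\le m_u\,\varphi(t-u)+\sum_{u\le s<t}J_s\,\varphi(t-s-1).$$
Take the maximum over each window and sum over the windows. Each of $m_u$ and the $J_s$ receives a coefficient at most $2+\sum_{k\ge0}\varphi(k\lfloor n/4\rfloor)\le C\log n$. Finally, $m_u\le2r\le32\lambda rS$. $\square$

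The next two proofs share some notation. For a step $s\in I$, let $k=k(x_s^{i_s})$ be the coordinate that receives the noise of agent $i_s$.

In the anchored case, let $\mathcal E_s$ be the event $x_s^{i_s}\ge-4r$. It has probability at least $1/2$ by Markov's inequality, and it implies $|x_s^{i_s}-a_k|\le h$. In the plain case, let $\mathcal E_s$ be the sure event, and omit all terms involving anchors. In both cases,
$$\mathbb E[\mathbf 1_{\mathcal E_s}\eta_s^{i_s}]\ge\eta_s/4.\tag{B.2}$$
We also use that $\mathbb E|a+b\xi|\ge\max(|a|,|b|)$ for a uniform sign $\xi$.

**Proof of Lemma 4.5.** Fix $s\in W$, and let $(x',y')=X_{s+1}^{i_s}$. The sign drawn by $i_s$ enters $y'_k$ with a coefficient of size $\eta_s^{i_s}\sigma/2$. So (B.2) gives $\mathbb E[\mathbf 1_{\mathcal E_s}|y'_k|]\ge\eta_s\sigma/8$. Also,
$$\mathbb E[\mathbf 1_{\mathcal E_s}|x'-a_k|]\le h+\tfrac12\mathbb E|x_s^{i_s}-x_s^{j_s}|+\tfrac n2J_s\le h+G_s+\tfrac n2J_s.$$
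Since $B\ge0$, it follows that
$$\mathbb E\,B(X_{s+1}^{i_s})\ge\theta\Big(\frac{\eta_s\sigma}8-10\big(h+G_s+\tfrac n2J_s\big)\Big).\tag{B.3}$$

Let $W'$ be the shortest prefix of $W$ with mass at least $S_W/4$. Because $W$ is spread, $W\setminus W'$ has mass at least $S_W/4\ge\beta/4$.

Fix $t\in W\setminus W'$. For $s\in W'$, consider the event that $i_s$ is not selected in steps $s+1,\dots,t-1$. Given the history through step $s$, its probability is $(1-2/n)^{t-s-1}\ge1/2$. On this event the agent still holds $X_{s+1}^{i_s}$ at time $t$. Different steps $s$ for which the event occurs have different agents $i_s$. Hence, by (B.3) and $|W'|\le n/4$,
$$B_t\ge\frac1{2n}\sum_{s\in W'}\mathbb E\,B(X_{s+1}^{i_s})\ge\theta\Big(\frac{\sigma S_W}{64}-3(h+G_W+J_W)\Big).$$
The lemma follows because $P_W\ge\frac\beta4\min_{t\in W\setminus W'}B_t$. $\square$

**Proof of Lemma 4.6.** For $t>s$, let $\bar y_{t,k}$ be the mean of coordinate $y_k$ over the agents, and put
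$$Y_t=\mathbb E\Big[\mathbf 1_{\mathcal E_s}\frac1n\sum_i|y_{t,k}^i|\Big]\ \ge\ \mathbb E[\mathbf 1_{\mathcal E_s}|\bar y_{t,k}|].$$
By (B.2), the right side is at least $\alpha_s\sigma/4$ at $t=s+1$. At a later step $p$, the true gradients lower it by at most $4L\alpha_pY_p$, because $|\partial_{y_k}f|\le L|y_k|$. The new noise has conditional mean zero, so it cannot lower it further. Thus
$$Y_t\ge\frac{\alpha_s\sigma}4-4L\sum_{s<p<t}\alpha_pY_p.\tag{B.4}$$

Let $q$ be the first step at which $\sum_{s<t\le q}\alpha_t\ge\beta/4$. Since $\alpha_{s'}>\beta/2$, we have $q\le s'$. Put $\gamma_t=\alpha_t$ for $s<t<q$, and choose $\gamma_q\le\alpha_q$ so that the $\gamma_t$ sum to $\beta/4$.

For $Y=\sum_t\gamma_tY_t$, inequality (B.4) gives $Y\ge\frac\beta4(\alpha_s\sigma/4-4LY)$. As $L\beta\le1$,
$$Y\ge\beta\alpha_s\sigma/32\ge\beta\sigma S_W/64.$$

Averaging never increases the sum of the distances from the $x^i$ to a given number. So for $s<t\le q$, we have $\frac1n\sum_i\mathbb E|x_t^i-x_s^{i_s}|\le2G_s+J_K$, and therefore
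$$B_t\ge\theta\big(Y_t-10(h+2G_W+J_K)\big).$$
Multiply by $\gamma_t$ and sum. Since $P_K\ge\sum_t\gamma_tB_t$, the lemma follows. $\square$

## C The Non-Convex Instance

**Lemma C.1.** *For any finite set of anchors $a_k$, there is a function $H(x,y)$ with $2$-Lipschitz gradient and $0\le H\le\|y\|^2$ such that, for every $k$:*

1. *$\partial_{y_k}H$ lies between $0$ and $2y_k$;*
2. *$0\le\partial_xH\le2\|y\|$;*
3. *$\partial_xH\ge(|y_k|-10|x-a_k|)/15$.*

*Proof.* For $a\in\mathbb R$, define
$$Q_a(x,y)=\frac12(x-a)^2+\frac12\sum_k\big(|y_k|-(a_k-a)_+\big)_+^2,\qquad Q=\min_aQ_a.$$
Each $Q_a$ has a $1$-Lipschitz gradient, and $0\le Q\le\|y\|^2/2$. Every term in the sum is nondecreasing in $a$. So every minimizer $a$ lies in $[x-\|y\|,\,x]$.

We claim that every minimizer also satisfies
$$x-a\ge|y_k|/10-|x-a_k|.\tag{C.1}$$
If not, the $k$-th term of $Q_a$ is at least $(0.9y_k)^2/2=0.405y_k^2$. Replace $a$ by the smaller number $x-|y_k|/2$. The leading term becomes $0.125y_k^2$, the $k$-th term becomes at most $(0.6y_k)^2/2=0.18y_k^2$, and no other term increases. This contradicts minimality.

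We smooth $Q$ by the method of Lasry and Lions (1986), setting
$$H(z)=\max_w\big(Q(w)-\|w-z\|^2\big).$$
The bounds on $Q$ give $0\le H\le\|y\|^2$. The function $\Psi(w)=\|w\|^2/2-Q(w)$ is a maximum of convex functions, so it is convex. Completing the square gives
$$H(z)=\|z\|^2-\min_w\Big(\Psi(w)+\frac12\|w-2z\|^2\Big).$$
The optimizer is $w=\operatorname{prox}_\Psi(2z)$. By the gradient formula for the Moreau envelope,
$$p:=\nabla H(z)=2(w-z)=(2\operatorname{prox}_\Psi-\mathrm{Id})(2z).$$
The map $2\operatorname{prox}_\Psi-\mathrm{Id}$ is nonexpansive, so $\nabla H$ is $2$-Lipschitz. Since $H$ attains its minimum at $(x,0)$, we get $\|p\|\le2\|y\|$.

Optimality says that $2z-w\in\partial\Psi(w)$. The minimizers $a$ are locally bounded, so Danskin's theorem applies. It shows that $p$ is a convex combination of gradients $\nabla Q_a(w)$ over minimizers $a$ at $w$.

Write $w=(x',y')$. Then $p_x\ge0$, each $p_k$ lies between $0$ and $y'_k$, and (C.1) gives
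$$p_x\ge|y'_k|/10-|x'-a_k|.$$
Now $y_k=y'_k-p_k/2$ lies between $y'_k/2$ and $y'_k$, which proves the first property. Substituting $x'=x+p_x/2$ and $|y'_k|\ge|y_k|$ in the last display proves the third. $\square$

**Proof of Theorems 5.1 and 5.2.** Let $\lambda\le L/2$ and $\theta=L/60$. Take the anchors of Section 4, and define
$$f(x,y)=\frac\lambda2x^2+\frac L8\|y\|^2+\frac L4H(x,y).\tag{C.2}$$
Then $f$ is $L$-smooth and $f^*=0$. By Lemma C.1, $\partial_{y_k}f$ lies between $Ly_k/4$ and $3Ly_k/4$, and $f$ is an anchored instance with $B=\frac L4\partial_xH$.

Since $B\le L\|y\|/2\le2\|\nabla_yf\|$, we have
$$\lambda|x|\le|\partial_xf|+2\|\nabla_yf\|\le\sqrt5\,\|\nabla f\|.\tag{C.3}$$
Consequently,
$$f\le\frac\lambda2x^2+\frac{3L}8\|y\|^2\le\Big(\frac5{2\lambda}+\frac6L\Big)\|\nabla f\|^2\le\frac{11}{2\lambda}\|\nabla f\|^2,$$
so $f$ is $(\lambda/11)$-PL.

Start at $(-r,0)$, where $f=\lambda r^2/2$. Under the hypotheses of Proposition 4.2, the first coordinate of $\hat z$ has mean at most $-r/2$. By Jensen's inequality and (C.3),
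$$\mathbb Ef(\hat z)\ge\lambda r^2/8,\qquad\mathbb E\|\nabla f(\hat z)\|^2\ge\lambda^2r^2/20.$$
Theorem 5.1 is the first bound with $\lambda=11\ell$.

For Theorem 5.2, choose $\lambda$ so that $\lambda r^2/2=\Delta$, that is,
$$\lambda^3=\frac{c_0^2}{7200}\cdot\frac{L^2\sigma^2n^2}{\Delta T^2}.$$
Then $1/(2\lambda)\ge\bar\eta\ge1/L$. Thus $\lambda\le L/2$, and the rule is $1/(2\lambda)$-bounded. The condition $T\ge(L/\lambda)n\log n$ is equivalent to $T/n\ge7200c_0^{-2}(L\Delta/\sigma^2)\log^3n$, which we assumed. The second bound equals $\lambda\Delta/10$, as required. $\square$

**Lemma C.2.** *Suppose that all rates lie in $[0,1/L]$. Consider either (C.2) as used above, or (4.3) started at $(x_0,0)$ with $-\sigma/\sqrt{\ell L}\le x_0\le0$. Then all models stay in a compact convex set on which $\|\nabla f\|\le9\sigma$.*

*Proof.* It suffices to find such a set that contains the start and is preserved by stochastic gradient steps, since averaging preserves convex sets.

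For (C.2), a step of rate $\eta$ gives $\|y'\|\le(1-\eta L/4)\|y\|+\eta\sigma$. So $\|y\|\le4\sigma/L$ is preserved. Then $B\le2\sigma$, and $-2\sigma/\lambda\le x\le0$ is preserved as well. This set contains $(-r,0)$, and on it $\|\nabla f\|\le5\sigma$.

For (4.3), put $U=\sqrt\ell\,x+\sqrt L|y|/2$ and $U_0=2\sigma/\sqrt L$. Take the set where $-U_0\le\sqrt\ell\,x\le0$ and $U\le U_0$. On it,
$$\partial_xf=\ell x+\sqrt\ell\,U_+,\qquad\partial_yf=\ell y+\operatorname{sign}(y)\tfrac{\sqrt L}2U_+.$$
The constraint on $x$ is preserved because $\sqrt\ell\,x'=(1-\eta\ell)\sqrt\ell\,x-\eta\ell U_+$. Since $\eta|\partial_yf|\le|y|$, we also have
$$U'\le U-\eta\big(\ell U+(\ell+L/4)U_+\big)+\eta\sqrt L\,\sigma/2.$$
The right side is nondecreasing in $U$, and is at most $U_0$ at $U=U_0$. So the set is preserved. On it, $|y|\le8\sigma/L$ and $|\partial_xf|\le2\sigma$, which gives the gradient bound. $\square$

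In both sets $|x|\le CrT/n$. Removing an event of probability at most $cn/T$ therefore changes the mean of the output's first coordinate by at most $r/4$. This justifies the remark in Section 6.

## D Analysis of Gated PopSGD

Let $\zeta=1/36$ and $\Phi_t=\sum_i\cosh(\zeta(V_t^i-t/n))$. The next lemma is a form of the drift inequality of Peres et al. (2015). We include a proof for our sampling convention.

**Lemma D.1.** *Given the history up to time $t$, we have $\mathbb E\,\Phi_{t+\tau}\le e^{-\tau/(432n)}\Phi_t+2n$.*

*Proof.* Put $z_i=V_t^i-t/n$ and $q_i=\sinh(\zeta z_i)$. The $z_i$ sum to zero. The smaller of the two clocks is incremented, and a given clock is incremented with probability at most $2/n$. So a second-order Taylor bound gives
$$\mathbb E\,\Phi_{t+1}-\Phi_t\le-\frac\zeta2\,\mathbb E|q_{i_t}-q_{j_t}|+\frac{3\zeta^2}n\Phi_t.$$

Let $z_0$ be a median of the $z_i$, and let $q_0=\sinh(\zeta z_0)$. Since $\sinh$ is odd and is convex on $[0,\infty)$, we have $2|z_0|\,|q_i-q_0|\ge|q_0|\,|z_i-z_0|$. Averaging over $i$ gives $\frac1n\sum_i|q_i-q_0|\ge|q_0|/2$. A median minimizes the mean absolute deviation, so
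$$\frac{\Phi_t}n-1\le\frac1n\sum_i|q_i|\le\frac3n\sum_i|q_i-q_0|\le3\,\mathbb E|q_{i_t}-q_{j_t}|.$$
Therefore $\mathbb E\,\Phi_{t+1}-2n\le(1-\frac1{432n})(\Phi_t-2n)$. Iterating proves the lemma. $\square$

**Phases.** Put $t_k=kDn$ and $R=\lfloor T/(Dn)\rfloor$. Phase $k$ consists of the steps in $[t_{k-1},t_k)$. A *violation* is a time at which some $|V_t^i-t/n|>D/8$.

Let $\mathcal G_k$ be the event that there is no violation up to time $t_k$, and that $\Phi_{t_j}\le T^5$ for all $j\le k$. Set $\mathcal G=\mathcal G_R$. Since $\mathbb E\,\Phi_t\le3n$, Markov's inequality and a union bound give $\Pr(\mathcal G)\ge1-T^{-3}$ when $C_2$ is large.

Fix a phase $k$, and condition on a history in $\mathcal G_{k-1}$. For the analysis, forbid all firing from the first violation onward. This changes nothing on $\mathcal G_k$. Let $v=(k-\frac12)D$. By induction, using the second fact below, all tags equal $k-1$ at the start of the phase.

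- Before a violation, a selected agent fires exactly when its tag is $k-1$ and its clock is at least $v$. So each agent fires at most once, and the firing pattern depends only on the pairs.
- If there is no violation by time $n(v+D/4)$, every clock then exceeds $v$, so every tag is $k$. In either case, nobody fires in the last quarter of the phase.
- An agent with tag $k-1$ holds a convex combination of the models from the start of the phase.

**Lemma D.2.** *The number $N_k$ of agents that fire in the phase satisfies $\mathbb E\,N_k\ge pn$, for an absolute constant $p\in(0,1/2]$.*

*Proof.* Let $u_j(t)$ be the fraction of clocks that are at least $j$ at time $t$. It is nondecreasing in $t$. For integers $0\le s\le D/2$, write $u_j[s]=u_j(n(v-s))$. For $s<D/2$, *block $s$* consists of the $n$ steps just before time $n(v-s)$.

Call level $j$ *$\omega$-steep* if for every $\varepsilon>0$ there is a constant $A$, independent of $n,T,k$ and the history, such that
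$$\Pr\big(u_j[s]\le Ae^{-\omega s}\text{ for all }s\big)\ge1-\varepsilon.$$
Fix an integer $d_1$ with $(3/2)^{d_1}\zeta/2\ge3$. We take $C_2$ large enough that $D/4$ exceeds $d_1$ and the constant $d_2$ below.

*Level $v-d_1$ is $(\zeta/2)$-steep.* By Lemma D.1, $\mathbb E\,\Phi\le3n$ after the first quarter of the phase, and $\mathbb E\,\Phi\le T^5+2n$ throughout it. So for large $C_2$ we have $\mathbb E\,\Phi_{n(v-s)}\le3ne^{\zeta s/4}$ for every $s$. Since $u_{v-d_1}[s]\le2e^{\zeta(d_1-s)}\Phi_{n(v-s)}/n$, we get
$$\mathbb E\,u_{v-d_1}[s]\le Ce^{-3\zeta s/4}.$$
Markov's inequality and a union bound over $s$ prove the claim.

*If a level $j\ge v-d_1$ is $\omega$-steep with $\omega\ge\zeta/2$, then level $j+1$ is $(3\omega/2)$-steep.* No clock is at level $j+1$ or above when the phase starts. A clock arrives there at step $t$ only if both selected clocks are at least $j$, which has conditional probability at most $u_j(t)^2$.

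In block $s'$, count only arrivals at steps with $u_j(t)\le Ae^{-\omega s'}$. On the steepness event for level $j$, this counts all arrivals. The expected count over the blocks $s'\ge s$ is at most $CA^2ne^{-2\omega s}$. Markov's inequality and a union bound again prove the claim.

It follows that level $v$ is $3$-steep. Next, at time $t^*=n(v+d_2)$, the expected fraction of clocks that are at most $v$ is at most $6e^{-\zeta d_2}$. A violation occurs in the phase with probability at most $2T(T^5+2n)e^{-\zeta D/8}$. So there are absolute constants $A$ and $d_2$ for which the following event $\Omega$ has probability at least $1/2$:

- there is no violation in the phase;
- at most $Ane^{-3s}$ agents fire in block $s$, for every $s$;
- at least $n/2$ agents have tag $k$ at time $t^*$.

Define the *reach* of a firing at step $t<t^*$ as follows. Start with the two agents of that step, and add every agent who later meets a member of the set before time $t^*$. A set of size $b$ grows in one step with probability at most $2b/n$. So, given the history through step $t$, the reach has expected size at most $2e^{2(t^*-t)/n}$.

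Every agent with tag $k$ at time $t^*$ lies in the reach of some firing. Fix an integer $s_0\ge0$. In each block $s\ge s_0$, count only the first $\lfloor Ane^{-3s}\rfloor$ firings. Count all later firings before $t^*$. On $\Omega$ nothing is omitted, so the counted reaches have total size at least $n/2$. Taking expectations gives
$$\frac n4\le\sum_{s\ge s_0}2Ane^{-3s}e^{2(s+1+d_2)}+2e^{2(s_0+d_2)}\,\mathbb E\,N_k.$$
For a large absolute constant $s_0$, the sum is at most $n/8$. This proves the lemma. $\square$

**Proof of Theorem 5.3.** Let $\mu,\Gamma$ and $\mu',\Gamma'$ be the mean and potential at the start and end of the phase. Write $g=\nabla f(\mu)$ and $E=f(\mu)-f^*$.

Condition also on the pairs of the phase. The points $Z$ at which agents fire are then fixed, and satisfy $\|Z-\mu\|^2\le\Gamma$. Let $\bar g$ be the average of their true gradients, or $g$ if nobody fires. With $\gamma=\eta N_k/n\le\eta$, we have
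$$\mu'=\mu-\gamma\bar g-\nu,\qquad\|\bar g-g\|^2\le L^2\Gamma,\qquad\mathbb E\,\nu=0,\qquad\mathbb E\|\nu\|^2\le\eta^2\sigma^2/n.$$
Averaged over the pairs, $\mathbb E\,\gamma\ge p\eta$ by Lemma D.2.

Averaging does not increase $\sqrt\Gamma$, and a firing increases it by at most $\eta\|\widetilde g(Z)\|$. So after three quarters of the phase, the expected potential is at most $6n^2(\Gamma+\eta^2\|g\|^2+\eta^2\sigma^2)$. By (3.1), the last quarter multiplies this by at most $e^{-D/4}$. For large $C_2$,
$$\mathbb E\,\Gamma'\le\frac p{4n}\big(\Gamma+\eta^2\|g\|^2+\eta^2\sigma^2\big).\tag{D.1}$$

*General and PL objectives.* Given the pairs, smoothness and $\gamma L\le1$ imply
$$\mathbb Ef(\mu')\le f(\mu)-\frac\gamma2\|g\|^2+\frac\eta2L^2\Gamma+\frac{L\eta^2\sigma^2}{2n}.$$
Put $F=E+\eta L^2\Gamma$. Averaging over the pairs and using (D.1), we obtain
$$\mathbb E\,F'\le E+\frac34\eta L^2\Gamma-\frac{p\eta}4\|g\|^2+\frac{L\eta^2\sigma^2}n.\tag{D.2}$$
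Because $F\ge0$ and $\mathcal G_k\subseteq\mathcal G_{k-1}$, this inequality can be iterated on the quantities $\mathbb E[\mathbf 1_{\mathcal G_k}F_{t_k}]$.

Let $\hat z$ be uniform among $\mu_{t_0},\dots,\mu_{t_{R-1}}$. Summing (D.2) gives
$$\mathbb E[\mathbf 1_{\mathcal G}\|\nabla f(\hat z)\|^2]\le\frac{4\Delta}{p\eta R}+\frac{4L\eta\sigma^2}{pn}.$$
Take $\eta=\min\{1/(4L),\sqrt{n\Delta/(L\sigma^2R)}\}$. Since $nR=\Theta(T/\log T)$, part 1 follows.

For parts 2 and 3, take $\eta=4\log T/(p\ell R)$, which is at most $1/(4L)$ by assumption. Put $\rho=p\eta\ell/2$, so that $\rho\le1/16$ and $\rho R=2\log T$. Under the PL condition, (D.2) gives $\mathbb E\,F'\le(1-\rho)F+L\eta^2\sigma^2/n$. Hence
$$\mathbb E[\mathbf 1_{\mathcal G}(f(\mu_{t_R})-f^*)]\le\frac\Delta{T^2}+\frac{2L\eta\sigma^2}{p\ell n},$$
which is part 2.

*Strongly convex objectives.* Let $z^*$ be the minimizer. Apply smoothness and strong convexity at each firing point $Z$, and average. This gives
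$$\langle\bar g,\mu-z^*\rangle\ge E+\frac\ell4\|\mu-z^*\|^2-L\Gamma.$$
Also $\|g\|^2\le2LE$, so $\|\bar g\|^2\le4LE+2L^2\Gamma$. Given the pairs, it follows that
$$\mathbb E\|\mu'-z^*\|^2\le\Big(1-\frac{\gamma\ell}2\Big)\|\mu-z^*\|^2-\gamma E+3\eta L\Gamma+\frac{\eta^2\sigma^2}n.$$
Put $\widetilde F=\|\mu-z^*\|^2+4\eta L\Gamma$. Averaging over the pairs and using (D.1), we obtain
$$\mathbb E\,\widetilde F'\le(1-\rho)\widetilde F-\frac{p\eta}2E+\frac{2\eta^2\sigma^2}n.$$
Let $\hat z=\mu_{t_k}$, where $k\in\{0,\dots,R-1\}$ is sampled with weight $(1-\rho)^{-k-1}$. These weights sum to at least $(T^2-1)/\rho$. Telescoping gives
$$\mathbb E[\mathbf 1_{\mathcal G}(f(\hat z)-f^*)]\le\frac{\ell\|\mu_0-z^*\|^2}{T^2-1}+\frac{4\eta\sigma^2}{pn}.$$
Since $\ell\|\mu_0-z^*\|^2\le2\Delta$, part 3 follows.

*The synchronous model.* Let a phase consist of $2D$ rounds. Use rate $\eta$ in the first round and zero in the others. All $n$ agents then fire at the models they hold at the start of the phase. Each later round multiplies the expected potential by $1-\frac n{2(n-1)}\le\frac12$, so (D.1) holds. The rest of the proof applies unchanged, with $N_k=n$ and no exceptional event. $\square$
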